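# A Theoretical Analysis of a Cold Start: Passes and Memory in Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods for the top eigenvector of a dataset spend logarithmically many passes escaping from a random starting point. We prove that no algorithm with polynomially subquadratic memory can always avoid this cost, whatever computation it performs. We find the exact constant for $\alpha d$ Gaussian examples in dimension $d$ with one spike of strength $\theta$, where $\alpha,\theta$ are fixed and $R=\alpha\theta^2>1$. With about $d^{1+\beta}$ bits, $0\le\beta<1$, the necessary and sufficient number of sequential passes is $(1+o(1))(1-\beta)(\ln d)/\gamma$, where $\gamma>0$ solves $\gamma=R(1-e^{-\gamma})$. On worst-case data shuffled once, finding a direction with a $1-\epsilon$ fraction of the largest variance takes $\Omega((1-\beta)(\log d)/\sqrt\epsilon)$ passes, for $\epsilon$ down to a small inverse power of $d$. For fixed $\beta$, this is the order attained by the Lanczos method.

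## 1 Principal Component Problems

Consider examples $x_1\ldots x_n\in\mathbf R^d$, stored on disk as the rows of $X$. Let $H$ be the largest eigenvalue of $X^\top X/n$, with unit eigenvector $v_1$. In least squares, $H$ is the largest curvature of the loss and $v_1$ is its direction. Our task is to find $v_1$.

We mostly work in the spiked covariance model

$$X=Z+c\,uw^\top,\qquad c=\sqrt{\theta/d},\tag{1}$$

where $Z$, $u\in\mathbf R^n$ and $w\in\mathbf R^d$ have independent standard Gaussian entries. Shuffling the rows does not change this distribution. Unless stated otherwise, $n=\lfloor\alpha d\rfloor$, the numbers $\alpha,\theta>0$ are fixed and known, and $R=\alpha\theta^2>1$. Write $H_2$ for the second eigenvalue. It is known [15, 4] that, in probability as $d\to\infty$,

$$H\to(1+\theta)\Big(1+\frac1{\alpha\theta}\Big),\qquad H_2\to(1+\alpha^{-1/2})^2,\qquad \frac{\langle w,v_1\rangle^2}{d}\to\frac{1-1/R}{1+1/(\alpha\theta)},\tag{2}$$

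and the first limit exceeds the second.

We also allow a warm start $y=\sqrt q\,w+g$, where $g$ is independent standard Gaussian noise and $0\le q\le1$. A cold start has $q=0$. For small $q$, correlating with $w$ and correlating with $v_1$ are the same task:

**Lemma 1** *Let $Q$ be a $d\times k$ matrix with orthonormal columns, computed from $X$, $y$ and independent randomness. Then $\|Q^\top w-\langle w,v_1\rangle Q^\top v_1\|=O_P(\sqrt{k+qd})$.*

Appendix A contains the proof. A *sequential algorithm* reads the rows in the same order on every pass and keeps $S$ bits between rows. Each update is an arbitrary measurable function of the state, the current row and the time. The output is a unit vector $v$ computed from the final state. The warm start and any random coins are available throughout, free of charge.

Zinkevich [18] asked what can be guaranteed when data is shuffled a single time and then only scanned. For smooth, strongly convex objectives, he removed a logarithmic factor from the cost of gradient descent by warm-starting on batches of doubling size. His step size depends on $H$, which he bounded for nonnegative data in one pass.

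The standard methods for $v_1$ have a logarithmic factor of their own. Lanczos reaches relative error $\epsilon$ in $O((\log d)/\sqrt\epsilon)$ matrix-vector products [13]. One-pass guarantees for Oja's rule also contain logarithms of $d$ [1], and in problems of this kind online stochastic gradient descent needs order $d\log d$ examples [3].

Simchowitz, El Alaoui and Recht [17] proved that the Lanczos rate is optimal for algorithms limited to matrix-vector products, and [8] gives exact errors for first-order methods after a constant number of iterations. However, a pass can do much more than one product. The memory lower bounds of [16, 12] concern a single pass. Those of [9, 10], for tensor and sparse problems, bound the product of passes and memory. Such a bound says nothing here once $S\ge d^{1.01}$, because the power method already has a nearly linear product. This leaves the following question:

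> With $S$ bits of memory and unlimited computation, how many scans of shuffled data does a cold start cost?

Let $\gamma=\gamma(R)$ be the positive root of $\gamma=R(1-e^{-\gamma})$. Since $1+x/2\le x/(1-e^{-x})<1+x$ for $x>0$,

$$R-1<\gamma(R)\le2(R-1).\tag{3}$$

In model (1), with about $d^{1+\beta}$ bits and $0\le\beta<1$, the answer to leading order is

$$p^*=\frac{(1-\beta)\ln d}{\gamma(R)}.\tag{4}$$

For every fixed $\eta>0$, any output after $(1-\eta)p^*$ passes is asymptotically orthogonal to $v_1$. After $(1+\eta)p^*$ passes, Algorithm 1 recovers $v_1$. The same threshold holds with nearly linear memory and a warm start of quality $q=d^{\beta-1}$. So, to leading order, $S$ bits of memory are worth exactly a warm start of quality $S/d^2$. The appendices treat worst-case data, randomly drawn mini-batches, and a single pass.

**Algorithm 1** Cyclic Block Lanczos

```
Input: data in K consecutive blocks, width k, steps N and J,
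       weights κ_1 ... κ_K whose squares sum to 1.
Draw d×k matrices Q_0 ... Q_{1-K} with random, jointly orthonormal columns.
{With a warm start, use k = 1 and Q_0 = y/‖y‖.}
for t = 1 to N do
    A ← κ_1 Q_{t-1} + ... + κ_K Q_{t-K}
    W ← sum of x_i (x_iᵀ A) over the next block in cyclic order
    Subtract from W its projection onto all earlier Q's.
    Q_t ← W (WᵀW)^(-1/2)
end for
Return the top left singular vector of (XᵀX/n)^J Q_N.
```

## 2 Theoretical Analysis of Arbitrary Sequential Algorithms

We prove the lower bound for a larger class. Cut $X$ into $K$ consecutive blocks $X_b=Z_b+cu_bw^\top$ of $m=\delta d$ rows. A *block algorithm* makes $N$ visits, in an order $b(1)\ldots b(N)$ that is independent of the data. It sees a whole block at each visit, and $S$ bits survive to the next visit. We count $N/K$ as its number of passes.

A sequential algorithm is a block algorithm for every $K$. The doubling and mini-batch schedules of [18] are also covered when their batches are unions of blocks.

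**Theorem 2** *In model (1), fix $R=\alpha\theta^2>1$, $\beta\in[0,1)$, $\eta>0$, and a sufficiently large $K$. Suppose $S\le d^{1+\beta+o(1)}$ and $q\le d^{\beta-1+o(1)}$. Then every block algorithm with at most $(1-\eta)p^*$ passes has $E\langle v,w\rangle^2/d\to0$, and $\langle v,v_1\rangle\to0$ in probability.*

The proof tracks the Fisher information about $w$ in the states written between visits. We show that a block contributes at most about $\theta^2\delta$ times the information available at its last visit, plus roughly $S/d$. The use of Fisher information for communication constraints follows [2], and writing scores as conditional expectations goes back at least to [5]. The goal of a geometric growth bound is shared with [17].

**Conventions.** Fix the schedule and the coins. Assume $d^{-1/2}\le\delta\le\delta_0$, $N,K\le d$ and $d\le S\le d^2$. The constants $C$ and $\delta_0$ depend only on $\theta$, uniformly over compact subsets of $(0,\infty)$. The notation $\tilde O$ hides a factor $C(NK/\delta)^C$. Block sizes that differ by one row affect only factors $1+C\sqrt\delta$.

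Call an event *rare* if its probability is at most $Ce^{-\sqrt d/C}$. All quantities below have moments polynomial in $d$, so discarding a rare event changes an expectation by $O(1)$.

Put $\tau=\delta^{1/4}$. Multiplied by $\sqrt{1+\tau^2}$, the data has the form $X'+\tau G$, where $G$ is an independent standard Gaussian matrix and $X'$ follows (1) with strength $(1+\sqrt\delta)\theta$. Through Lemma 6, we write $X$ and $\theta$ for this new matrix and strength. Thus the algorithm sees only $X+\tau G$.

**Transcripts.** Let $T_t$ consist of $y$ and the states after visits $1\ldots t$. Given $y$, the inputs that produce a given sequence of states form a product set with one factor per block. The factor for $b$ changes only when $b$ is visited. Let $k_b(X_b)$ be the probability over $G_b$ that $X_b+\tau G_b$ lies in this factor. For almost every transcript, $k_b$ is smooth and positive.

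Given $(w,T_t)$, the triples $(u_b,X_b,G_b)$ are therefore independent across blocks, and $(u_b,X_b)$ has density proportional to

$$\exp\big(-\tfrac12\|u_b\|^2-\tfrac12\|X_b-cu_bw^\top\|_F^2\big)\,k_b(X_b).\tag{5}$$

**Scores.** Define

$$\xi_0=\sqrt q\,(y-\sqrt q\,w),\qquad \xi_b=cZ_b^\top u_b,\qquad \xi=-w+\xi_0+\sum_{b=1}^K\xi_b,$$

$$s_b(t)=E[\xi_b\mid w,T_t],\qquad s(t)=\xi_0+\sum_{b=1}^Ks_b(t),\qquad s_{-b}=s-s_b.$$

By (5), $s_b$ starts at zero and changes only at visits to $b$. Put $\Delta_0=\xi_0$ and $\Delta_t=s(t)-s(t-1)$. For $t\ge1$, the increment $\Delta_t$ has mean zero given $(w,T_{t-1})$. By independence across blocks, it still has mean zero if we also condition on a block $X_b$ with $b\ne b(t)$. In particular, the increments are orthogonal. With $F_b(t)=E\|s_b(t)\|^2$, this gives

$$F(t):=E\|s(t)\|^2=qd+\sum_bF_b(t),\qquad E\|s_{-b}(t)\|^2\le F(t)\le F(t+1).\tag{6}$$

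The first lemma says that a posterior score cannot concentrate on a few directions chosen from the data.

**Lemma 3** *Let $D$ be any function of $(X,y,G)$, and let the matrix $B$ be a function of $D$. Then*

$$E\big\|B\,E[\xi\mid w,D]\big\|^2\le E\big[\|B\|_F^2\,(1+q+c^2\|u\|^2)\big].$$

**Proof:** Put $L=1+q+c^2\|u\|^2$. Given $(X,u,y,G)$, the vector $w$ is Gaussian with mean $(cX^\top u+\sqrt q\,y)/L$ and covariance $I/L$. Hence $\xi=cX^\top u+\sqrt q\,y-Lw$ is conditionally $N(0,LI)$, and $E\|B\xi\|^2=E[L\|B\|_F^2]$. Apply Jensen's inequality. ■

We will use this with $D=(X_b,T_t)$. By (5), given $(w,X_b,T_t)$, the vector $u_b$ is Gaussian with mean $cX_bw/(1+c^2\|w\|^2)$ and covariance $I/(1+c^2\|w\|^2)$. So

$$h_b(t):=E[\xi\mid w,X_b,T_t]=(fX_b^\top X_b-\nu I)w+s_{-b}(t),\tag{7}$$

where $f=c^2/(1+c^2\|w\|^2)$ and $\nu=1+mf+f^2\|X_bw\|^2$.

Given $w$, the variable $\|X_bw\|^2$ is $\|w\|^2(1+c^2\|w\|^2)$ times a $\chi^2_m$ variable. Set $f_0=\theta/((1+\theta)d)$ and $\nu_0=1+\theta m/d$. Then $f-f_0=O(d^{-3/2})$ and $\nu-\nu_0=O(d^{-1/2})$ in every $L^j$. Therefore

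$$(\nu_0I-f_0X_b^\top X_b)\,w=s_{-b}-h_b+e,\tag{8}$$

where $e=((f-f_0)X_b^\top X_b-(\nu-\nu_0)I)w$, and every moment of $\|e\|$ is bounded.

The memory bound enters only through the matrix $\Gamma_b=\nabla\ln k_b(X_b)\in\mathbf R^{m\times d}$.

**Lemma 4** *At every time $t\le N$:*

*(a) $E\|\Gamma_b\|_F^{2j}\le C_j(NS/\tau^2)^j$ for every $j\ge1$.*

*(b) $s_b=E[f\,\Gamma_b^\top X_bw\mid w,T_t]$.*

*(c) Let $\Psi(X_b)\in\mathbf R^{m\times d}$, which may depend on $(w,T_t)$, be locally Lipschitz with polynomially bounded derivatives. Then*

$$E[\langle\Gamma_b,\Psi\rangle\mid w,T_t]=E\big[\langle X_b(I-fww^\top),\Psi\rangle-\operatorname{div}\Psi\mid w,T_t\big].$$

**Proof:** The matrix $\tau\Gamma_b$ is the mean of $G_b$ conditioned on an event of probability $k_b$. The Gaussian moment generating function and Jensen's inequality give $\|\tau\Gamma_b\|_F^2\le2\ln(1/k_b)$. Now $k_b\ge\prod_{b'}k_{b'}$, which is the probability of the observed states given $(X,y)$. There are at most $2^{NS}$ state sequences, so $\Pr(k_b\le2^{-NS}e^{-x})\le e^{-x}$. This proves (a).

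The gradient in $X_b$ of the logarithm of (5) is $\Gamma_b-Z_b$, and it has mean zero given $(w,u_b,T_t)$. Thus $s_b=cE[\Gamma_b^\top u_b\mid w,T_t]$. Since $cE[u_b\mid w,X_b,T_t]=fX_bw$, we get (b).

Integrating $u_b$ out of (5) leaves Gaussian rows with inverse covariance $I-fww^\top$, weighted by $k_b$. Integration by parts gives (c). ■

On a later pass, $s_{-b}$ depends on $X_b$. If it lay in the row space of $X_b$, then $\|X_bs_{-b}\|^2$ would be about $d\|s_{-b}\|^2$ instead of $m\|s_{-b}\|^2$. The next lemma rules this out.

**Lemma 5** $E\|X_bs_{-b}(t)\|^2\le(1+\sqrt\delta)\,m\,E\|s_{-b}(t)\|^2+\tilde O(S)$.

**Proof:** The vector $s_{-b}(t)$ is the sum of $\Delta_0$ and the increments $\Delta_j$ with $j\le t$ and $b(j)\ne b$. These are martingale increments even given $X_b$, so the vectors $X_b\Delta_j$ are orthogonal in $L^2$. It suffices to prove the bound for one increment $\Delta=\Delta_j$.

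Apply Lemma 4(c) at time $j$ to $\Psi=X_b\Delta\Delta^\top$, whose divergence is $m\|\Delta\|^2$:

$$E\|X_b\Delta\|^2=mE\|\Delta\|^2+E\langle z,X_b\Delta\rangle,\qquad z=\Gamma_b\Delta+f\langle w,\Delta\rangle X_bw.\tag{9}$$

If $j=0$, then $\Gamma_b=0$. Otherwise $\Gamma_b$ is the same at times $j-1$ and $j$, and (7) gives $\Delta=h_b(j)-h_b(j-1)$. Apply Lemma 3 at both times with $B=\Gamma_b$. Together with Lemma 4(a) and Cauchy–Schwarz, this gives $E\|\Gamma_b\Delta\|^2=\tilde O(S)$.

Next, $f\|X_bw\|$ has bounded moments. Also $E\langle w,\xi_{b'}\rangle^4=O(d^2)$ for every $b'\ge0$, so $E\langle w,\Delta\rangle^4=O(d^2)$ by Jensen's inequality. The second term of $z$ therefore has mean square $O(d)$, and $E\|z\|^2=\tilde O(S)$.

Finally, substitute $\langle z,X_b\Delta\rangle\le\frac{\sqrt\delta}{2}\|X_b\Delta\|^2+\frac1{2\sqrt\delta}\|z\|^2$ in (9) and rearrange. ■

We can now bound the information taken from a block over all of its visits.

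**Lemma 6** $F_b(t)\le(1+C\sqrt\delta)\,\theta^2\delta\,E\|s_{-b}(t)\|^2+\tilde O(S/d)$.

**Proof:** Within this proof, write $X=X_b$, $\Gamma=\Gamma_b$, $a=s_b$ and $s=s_{-b}$. By Lemma 4(b),

$$F_b=E[f\langle\Gamma a,Xw\rangle].$$

Let $C_1=2+4\sqrt\theta$. Outside a rare event, $\|X\|\le\|Z_b\|+c\|u_b\|\|w\|<(1+C_1\sqrt\delta)\sqrt d$. Let $\chi(X)\in[0,1]$ be a 1-Lipschitz cutoff that equals 1 up to this norm and vanishes above $(1+2C_1\sqrt\delta)\sqrt d$. For small $\delta_0$, on the support of $\chi$,

$$M=(\nu_0I-f_0XX^\top)^{-1}\quad\text{satisfies}\quad\|M\|\le(1+C\sqrt\delta)(1+\theta).$$

Multiplying (8) by $\chi MX$ gives $\chi Xw=\chi MX(s-h_b+e)$. Hence

$$F_b=E[f\chi\langle\Gamma a,MXs\rangle]+E[f\langle a,B(e-h_b)\rangle]+O(1),\qquad B=\chi\Gamma^\top MX.\tag{10}$$

The matrix $B$ is a function of $(X,T_t)$, and $\|B\|_F\le C\sqrt d\,\|\Gamma\|_F$. Lemmas 3 and 4(a), with the moment bounds on $e$, give $E\|B(e-h_b)\|^2=\tilde O(dS)$. Since $f\le\theta/d$, the second term of (10) is at most $\sqrt{F_b}\,\tilde O(\sqrt{S/d})$.

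For the first term, use Lemma 4(c) with $\Psi=\chi MXsa^\top$. Because $0\preceq I-fww^\top\preceq I$,

$$\langle X(I-fww^\top),\Psi\rangle\le(1+C\sqrt\delta)(1+\theta)\sqrt d\,\|a\|\,\|Xs\|.$$

The derivative of $M$ in a direction $\dot X$ is $f_0M(\dot XX^\top+X\dot X^\top)M$. It follows that

$$\operatorname{div}(MXsa^\top)=(\operatorname{tr}M)\langle a,s\rangle+f_0(\operatorname{tr}M)\langle Xa,MXs\rangle+f_0\langle MXa,MXs\rangle.$$

On the support of $\chi$, this has absolute value at most $Cm\|a\|\|s\|+C\delta\sqrt d\,\|a\|\|Xs\|$. Outside a rare event, $\nabla\chi=0$ and $f\le(1+\sqrt\delta)f_0$. Combining these estimates by Cauchy–Schwarz,

$$F_b\le\sqrt{F_b}\left[(1+C\sqrt\delta)\frac{\theta}{\sqrt d}\sqrt{E\|Xs\|^2}+C\delta\sqrt{E\|s\|^2}+\tilde O\big(\sqrt{S/d}\big)\right]+O(1).$$

By Lemma 5, the bracket is at most $(1+C\sqrt\delta)\theta\sqrt{\delta E\|s\|^2}+\tilde O(\sqrt{S/d})$. Solve for $\sqrt{F_b}$ and square, using $(x+x')^2\le(1+\sqrt\delta)x^2+(1+\delta^{-1/2})x'^2$. ■

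We return to the original $\theta$ and put $\theta_1^2=(1+C\sqrt\delta)\theta^2$, with $C$ large enough to cover the rescaling as well.

**Lemma 7** *If $\rho\ge1$ and $\theta_1^2\delta\sum_{j=1}^K\rho^{-j}\le1$, then every block algorithm satisfies*

$$E\langle v,w\rangle^2\le\tilde O(S/d+qd)\,\rho^N.$$

*One may take $\rho=1+\theta_1^2\delta$. If $R_1=\theta_1^2K\delta>1$, one may also take $\rho=e^{\gamma(R_1)/K}$.*

**Proof:** Let $t_b\le t$ be the time of the last visit to $b$. That visit does not change $s_{-b}$, so Lemma 6 and (6) give

$$F_b(t)=F_b(t_b)\le\theta_1^2\delta\,F(t_b-1)+\tilde O(S/d).\tag{11}$$

Unvisited blocks contribute zero. The times $t_b$ are distinct and $F$ is nondecreasing. Thus, setting $F=0$ at negative times,

$$F(t)\le\theta_1^2\delta\sum_{j=1}^KF(t-j)+\Lambda,\qquad\Lambda=\tilde O(S/d+qd).$$

Induction gives $F(t)\le(t+1)\Lambda\rho^t$. Now use Lemma 3 with $D=T_N$ and $B=v^\top$. Since $E[\xi\mid w,T_N]=s(N)-w$, it yields

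$$E\langle v,w\rangle^2\le2F(N)+\tilde O(1).\tag{12}$$

The first choice of $\rho$ is valid by summing the infinite geometric series. The second is valid because $\frac1K\sum_{j=1}^Ke^{-xj/K}\le(1-e^{-x})/x$. ■

**Proof (of Theorem 2):** As $K$ grows, $\delta\approx\alpha/K$ tends to zero and $R_1$ tends to $R$. Choose $K$ large enough that $(1-\eta)\gamma(R_1)\le(1-\eta/2)\gamma(R)$. Since $N=O(\log d)$, the factor hidden by $\tilde O$ is polylogarithmic. Lemma 7 gives

$$E\langle v,w\rangle^2\le d^{\,\beta+(1-\eta/2)(1-\beta)+o(1)}=o(d).$$

Lemma 1 and (2) then give $\langle v,v_1\rangle\to0$. ■

## 3 Theoretical Analysis of Cyclic Block Lanczos

A plain cyclic scan attains the lower bound.

**Theorem 8** *In model (1), fix $R=\alpha\theta^2>1$, $\beta\in[0,1)$ and $\eta>0$. With suitable parameters, Algorithm 1 uses at most $(1+\eta)p^*$ passes and achieves $\langle v,v_1\rangle^2\to1$ in probability, given either*

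*(a) a cold start and $O(d^{1+\beta}\log^3d)$ bits, or*

*(b) a warm start with $q=d^{\beta-1}$ and $O(d\log^3d)$ bits.*

Take $k=\lceil d^\beta\rceil$ in case (a) and $k=1$ in case (b). When $\beta=0$, case (b) follows from case (a). Put $\delta=n/(Kd)$, and define $\rho>1$ and the positive weights $\kappa_j$ by

$$\theta^2\delta\sum_{j=1}^K\rho^{-j}=1,\qquad\kappa_j^2=\theta^2\delta\rho^{-j}.\tag{13}$$

Fix $0<\zeta<(1-\beta)/8$, and let $N$ be the largest integer with $d^\beta\rho^N\le d^{1-2\zeta}$.

The proof rests on one lemma. It uses the Gaussian conditioning method of [7], which also underlies the analysis of mini-batch message passing in [14].

**Lemma 9** *With probability tending to 1, $\|Q_N^\top w\|^2\ge d^{1-3\zeta}$, and at every step the singular values of the projected matrix $W$ are within a factor 2 of $\sqrt{md}$. The same holds if every step reads a fresh block of $\delta d$ rows, for any fixed $K,\delta$ with $\theta^2K\delta>1$.*

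**Proof:** Condition on $u$, $w$ and the initial matrices. Put $\omega_t=Q_t^\top w$ and $a_t=A^\top w=\sum_j\kappa_j\omega_{t-j}$.

Suppose step $t$ reads block $b$. Let $P$ project onto the orthogonal complement of all earlier $Q$'s. Let $P'$ project onto the orthogonal complement of the products $X_bA$ from earlier visits to $b$. Put $V=P'X_bA$. Each earlier product $X_b^\top X_bA$ lies in the span of the earlier $Q$'s, so $W=PX_b^\top V$.

At each step, reveal $X_bA$ and then $X_b^\top V$. The current $A$ has orthonormal columns. It is orthogonal to this block's earlier $A$'s, since they are built from disjoint sets of $Q$'s. A Gaussian matrix remains a fresh Gaussian on the complements of the subspaces on which it has been queried. Thus, for fresh standard Gaussian matrices $G_t,G_t'$,

$$V=P'(G_t+cu_ba_t^\top),\qquad W=P(G_t'+cwr_t^\top)(V^\top V)^{1/2},\qquad r_t=(V^\top V)^{-1/2}V^\top u_b.\tag{14}$$

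The vectors $g_t=G_t^\top P'u_b/\|P'u_b\|$ and $g_t'=G_t'^\top Pw/\|Pw\|$ are independent $N(0,I_k)$ variables, independent of the past.

Suppose for the moment that $\sum_{j<t}\|\omega_j\|^2$ and $\sum_{j<t}\|r_j\|^2$ are at most $d^{1-\zeta}$. These sums bound $\|(I-P)w\|^2$ and $\|(I-P')u_b\|^2$. The projections remove at most $k(N+K)\le d^{1-\zeta}$ dimensions.

An $\ell\times k$ standard Gaussian matrix has singular values $\sqrt\ell+O(\sqrt k+\sqrt{\log d})$, except with probability $1/d$. So, up to factors $1+O(d^{-\zeta/2})$, we have $\|P'u_b\|=\sqrt m$ and $\|Pw\|=\sqrt d$, and the singular values of $V$ are $\sqrt m$. Since

$$V^\top u_b=\|P'u_b\|\,g_t+c\|P'u_b\|^2a_t,$$

we get $r_t=g_t+\sqrt{\theta\delta}\,a_t$ up to an error $O(d^{-\zeta/2})(\|g_t\|+\|a_t\|)$. In particular $\|r_t\|=O(d^{(1-\zeta)/2})$.

The same calculation for $W$ shows that its singular values are $\sqrt{md}\,(1+O(d^{-\zeta/2}))$, and that $\omega_t=g_t'+\sqrt\theta\,r_t$ up to the corresponding error. Hence

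$$\omega_t=\theta\sqrt\delta\,a_t+z_t+e_t,\qquad\|e_t\|\le Cd^{-\zeta/2}(\|a_t\|+\|g_t\|+\|g_t'\|),$$

where the $z_t=\sqrt\theta\,g_t+g_t'$ are independent $N(0,(1+\theta)I_k)$ vectors. By (13), $\bar\omega_t=\rho^{-t/2}\omega_t$ satisfies

$$\bar\omega_t=\sum_{j=1}^K\kappa_j^2\,\bar\omega_{t-j}+\rho^{-t/2}(z_t+e_t).$$

Let $U(\ell)$ be the probability that a walk from 0, taking a step $j$ with probability $\kappa_j^2$, hits $\ell$. The walk cannot skip $K$ consecutive nonnegative integers, so $\min_j\kappa_j^2\le U(\ell)\le1$. Solving the recursion gives

$$\bar\omega_t=I_t+\sum_{j=1}^tU(t-j)\rho^{-j/2}(z_j+e_j),\tag{15}$$

where $I_t$ is a convex combination of the initial $\bar\omega$'s, with weight $U(t)$ on $\bar\omega_0$.

In case (a), the initial $\omega$'s are standard Gaussian vectors. In case (b) with $\beta>0$, we have $\omega_0=(1+o_P(1))d^{\beta/2}$, and the others are $O_P(1)$. With probability tending to 1, the initial and Gaussian terms of (15) therefore have norm $O(d^{\beta/2}\sqrt{\log d})$ for all $t\le N$.

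Induction now gives $\|\bar\omega_t\|\le d^{\beta/2}\ln d$, because under this bound the error terms total $O(d^{(\beta-\zeta)/2}\log^2d)$. By the choice of $N$, the induction also maintains the two sums assumed above.

It remains to bound $\bar\omega_N$ from below. In case (a), the Gaussian part of (15) is independent of $I_N$ and has covariance at least a positive constant times $I_k$. In case (b), the term $U(N)\omega_0$ dominates. In both cases $\|\bar\omega_N\|\ge d^{\beta/2}/\ln d$ with probability tending to 1. Then $\|\omega_N\|^2\ge d^{1-2\zeta}/(\rho\ln^2d)\ge d^{1-3\zeta}$.

With fresh blocks, the proof is the same with $P'=I$. ■

**Proof (of Theorem 8):** Lemmas 9 and 1 give $\|Q_N^\top v_1\|\ge d^{-2\zeta}$ with probability tending to 1. By (2), we may assume $H/H_2\ge r$ for a constant $r>1$. Take $J=\lceil3\zeta\ln d/\ln r\rceil$. Then $(X^\top X/n)^JQ_N$ equals $H^Jv_1(Q_N^\top v_1)^\top$ plus a matrix whose norm is at most $d^{-\zeta}$ times as large. Its top left singular vector thus converges to $\pm v_1$.

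The number of passes is at most

$$N/K+J+1\le\frac{(1-\beta)\ln d}{K\ln\rho}+\frac{3\zeta\ln d}{\ln r}+2.$$

Equation (13) is a Riemann sum for the equation defining $\gamma$, so $K\ln\rho\to\gamma(R)$ as $K\to\infty$. Choose $K$ large and $\zeta$ small.

The algorithm stores $O(kd\log d)$ numbers. By the singular value bounds in Lemma 9, each of its $O(\log d)$ steps has Lipschitz constant $d^{O(1)}$ within distance $d^{-O(1)}$ of the exact trajectory. Rounding each stored number to $O(\log^2d)$ bits therefore changes the output by $o(1)$. ■

With $K=1$, the first phase is ordinary block Lanczos, and (13) gives $\rho=R$. Since $R=e^{\gamma/2}(\gamma/2)/\sinh(\gamma/2)$, we have $\gamma>2\ln R$. So updating often during the scan more than doubles the exponential rate.

## 4 Conclusion

In convex problems, small batches supply a cheap warm start. For the spiked covariance model, no data-independent schedule of small blocks supplies one faster than a cyclic scan, to leading order. Extra memory helps, but removing a constant fraction of the passes costs a polynomial factor in memory.

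Three questions remain open. Our bounds concern the direction $v_1$: how many passes are needed to estimate only the number $H$? Our schedules act on blocks and do not depend on the data: can adaptive access to individual rows improve the constant? Finally, the exact constant uses the Gaussian model: does a similar formula hold for phase retrieval and other supervised problems with a symmetric starting point?

## References

[1] Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *FOCS*, 2017.

[2] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 2020.

[3] G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 2021.

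[4] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 2012.

[5] N. Blachman. The convolution inequality for entropy powers. *IEEE Transactions on Information Theory*, 1965.

[6] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin. On the principal components of sample covariance matrices. *Probability Theory and Related Fields*, 2016.

[7] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 2014.

[8] M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

[9] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

[10] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

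[11] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *Advances in Neural Information Processing Systems*, 2014.

[12] P. Kacham and D. P. Woodruff. Approximating the top eigenvector in random order streams. In *Advances in Neural Information Processing Systems*, 2024.

[13] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 1992.

[14] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.

[15] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 2007.

[16] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. In *FOCS*, 2024.

[17] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

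[18] M. A. Zinkevich. A theoretical analysis of a warm start technique. Yahoo! Labs.

## A The Spike and the Top Eigenvector

**Proof (of Lemma 1):** Treat the whole dataset as one block, with no added noise and with transcript $y$. The derivations of Lemma 3 and (8) need only $m=O(d)$. They give

$$(\nu_0I-f_0X^\top X)w=\xi_0-h+e,\qquad h=E[\xi\mid w,X,y],$$

with $\nu_0=1+\theta n/d$. The ratio $\nu_0/(nf_0)$ tends to the limit of $H$ in (2), which exceeds the limit of $H_2$. So, on an event determined by $X$ whose probability tends to 1, the matrix on the left has a bounded inverse on $v_1^\perp$.

Extend this inverse by zero on $v_1$ and call it $M$. Set $M=0$ off the event. On the event,

$$Q^\top w-\langle w,v_1\rangle Q^\top v_1=Q^\top M(\xi_0-h+e).$$

Lemma 3 with $B=Q^\top M$ gives $E\|Q^\top Mh\|^2=O(k)$. Also $E\|\xi_0\|^2=qd$ and $E\|e\|^2=O(1)$. Markov's inequality finishes the proof. ■

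## B The Direction of H on Worst-Case Data

Lemma 7 is not asymptotic, so it applies near $R=1$, where polynomially many passes can be needed.

**Theorem 10** *There is an absolute constant $c_0>0$ with the following property. Fix $\beta\in[0,1)$, let $d$ be sufficiently large, and let $d^{-c_0(1-\beta)}\le\epsilon\le1/100$. Suppose a sequential algorithm with $d^{1+\beta}$ bits and no warm start is given any $d$ examples in $\mathbf R^d$, shuffled once uniformly at random. Suppose that, with probability at least $2/3$, it returns a unit vector with $\|Xv\|^2/d\ge(1-\epsilon)H$. Then it makes more than $c_0(1-\beta)(\ln d)/\sqrt\epsilon$ passes.*

**Proof:** Take $c_0\le1/4$, so that $d^{-1/3}=o(\epsilon)$. Use model (1) with $n=d$ and $\theta=1+4\sqrt\epsilon\le1.4$. The shuffle preserves its law. We may write $X=Z'(I+c^2ww^\top)^{1/2}$, with $Z'$ standard Gaussian and independent of $w$. The spike has strength $\theta_w=c^2\|w\|^2=\theta+O_P(d^{-1/2})$.

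We use a consequence of [6, Theorem 2.3]. For $n=d$ and a spike of strength $\theta_w\in[1+d^{-1/4},2]$, with probability tending to 1,

$$H=2+\theta_w+1/\theta_w+O(d^{-1/3}).$$

Thus $H\ge4+11\epsilon$. Also $\|Z'\|^2/d\le4+O(d^{-1/3})$ with probability tending to 1. When the algorithm succeeds,

$$4+6\epsilon\le\|Xv\|^2/d\le(4+o(\epsilon))\big(1+c^2\langle v,w\rangle^2\big),$$

so $\langle v,w\rangle^2\ge\epsilon d$. It follows that $E\langle v,w\rangle^2\ge\epsilon d/2$.

Now take $K=\lceil1/\min(\epsilon,\delta_0)\rceil$ in Lemma 7. Then $R_1\le1+C\sqrt\epsilon$, and (3) gives $\gamma(R_1)\le2C\sqrt\epsilon$. With at most $c_0(1-\beta)(\ln d)/\sqrt\epsilon$ passes, we would have

$$E\langle v,w\rangle^2\le C\Big(\frac{\ln d}{\epsilon}\Big)^Cd^{\,\beta+Cc_0(1-\beta)}\le d^{\,\beta+C'c_0(1-\beta)+o(1)}.$$

The constants are absolute. For small $c_0$ this is less than $\epsilon d/2$, a contradiction. ■

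## C Randomly Drawn Mini-Batches

One method considered in [18] fixes the mini-batches after the shuffle and draws one at random for each step. With many mini-batches, this access pattern is strictly slower than a scan, whatever update is used.

**Corollary 11** *Under the assumptions of Theorem 2, suppose each block index is drawn independently and uniformly, and is revealed when it is used. Then the conclusions of Theorem 2 hold for up to $(1-\eta)(1-\beta)(\ln d)/(R-1)$ passes.*

**Proof:** Let $\Phi(t)$ be the average of $F(t)$ over the draws. A visit replaces one term $F_b$ of (6) by a term bounded in (11). The replaced term has mean $(\Phi(t-1)-qd)/K$. So

$$\Phi(t)\le\Big(1+\frac{R_1-1}{K}\Big)\Phi(t-1)+\tilde O(S/d+qd).$$

Iterate, apply (12), and finish as in Theorem 2. ■

By (3), $R-1<\gamma(R)$. The ratio $\gamma(R)/(R-1)$ tends to 2 as $R$ decreases to 1.

## D A Single Pass

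If the data is read only once, the cost of the cold start is paid in examples.

**Theorem 12** *In model (1), fix $\theta>0$, $\beta\in[0,1)$ and $\eta>0$, and let $n^*=(1-\beta)\,d\ln d/\theta^2$. Consider one-pass algorithms with a cold start. If $n\le(1-\eta)n^*$, every algorithm with $d^{1+\beta+o(1)}$ bits has $E\langle v,w\rangle^2/d\to0$. If $n\ge(1+\eta)n^*$, some algorithm with $O(d^{1+\beta}\log^3d)$ bits has $\langle v,w\rangle^2/d\to1$ in probability.*

**Proof:** For the lower bound, fix a small $\delta$ and add examples to complete the last block. Use Lemma 7 with $N=K=\lceil n/(\delta d)\rceil$ and $\rho=1+\theta_1^2\delta$. It gives $E\langle v,w\rangle^2\le d^{\beta+o(1)}e^{\theta_1^2n/d}=o(d)$.

For the upper bound, use Lemma 9 with fresh blocks. As $K\to\infty$, the root of (13) tends to $1+\theta^2\delta$. For small $\delta$ and large $K$, this phase therefore reads at most $(1+\eta/2)n^*$ rows. It produces $Q$ with $\|Q^\top\hat w\|\ge d^{-2\zeta}$, where $\hat w=w/\|w\|$.

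We finish with the noisy power method [11]. For a fresh batch $X'$ of $n'$ rows, multiply $Q$ by

$$(X'^\top X'/n'-I)/\theta=\hat w\hat w^\top+B.$$

If $n'/d$ is a large constant depending only on $\theta$, then $\|B\|\le1/10$ except with exponentially small probability.

Let $P=I-\hat w\hat w^\top$, $a=\|Q^\top\hat w\|$ and $r=\|PQ\|$. Given $w$, the vector $PB\hat w$ is independent of $Q$ and rotationally invariant in $\hat w^\perp$. So, with probability $1-O(1/d)$, the new values satisfy

$$r'\le(r+a)/10,\qquad a'\ge0.9a-Cr\sqrt{k\log d/d}.$$

Initially $r/a\le d^{2\zeta}$, and while this holds we have $r'/a'\le(r/a+1)/8$. After $\lceil\zeta\ln d\rceil$ batches, $r/a\le2$. A last batch of $d\sqrt{\ln d}$ rows has $\|B\|=o_P(1)$ and makes $r/a\to0$. The top left singular vector of $Q$ then converges to $\pm\hat w$.

For small $\zeta$, this phase reads at most $\eta n^*/2$ rows. The memory bound follows as in Theorem 8. ■
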